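\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}\medskip}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\hA}{\widehat{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Joint Manipulation of Peaks and Links\\ under the Egalitarian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rationing models of Bochet et al., a divisible commodity moves without
money along the links of a bipartite graph, and agents have single-peaked
preferences over the amounts they transfer. Chandramouli and Sethuraman proved
that no coalition can manipulate the egalitarian mechanism by misreporting peaks.

We extend their theorem to arbitrary coalitions that misreport peaks and link
capacities together, in networks that need not be bipartite. Suppose that no
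member is made worse off or is assigned more flow on a link than she can carry.
Suppose also that every member who understates a capacity is {\em rationed}:
truthful reports leave her below her peak, and she does not end at a positive
lower bound. We prove that no agent's transfer changes. In particular, in the
two-sided model no coalition of suppliers and demanders can make all its members
strictly better off by closing links and misreporting peaks. If members who are
not rationed also understate capacities, and links neither amplify nor shrink the
flow, the total gain is at most the flow that these members displace. In the
two-sided model with at least four suppliers and three demanders, every Pareto
optimal and strategyproof mechanism admits a manipulation by two suppliers that
attains this bound. The earlier claim that the egalitarian mechanism is link group
strategyproof for coalitions of suppliers is therefore false, and we prove a
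corrected version.
\end{abstract}

\section{Introduction}

Bochet et al.~\cite{bim,bims} study the allocation of a divisible commodity when
prices are unavailable and only some pairs of suppliers and demanders can trade.
Each agent has an ideal amount to transfer, her {\em peak}. In the two-sided
model~\cite{bims}, suppliers and demanders are both agents, and nobody is asked to
exceed her peak. In the one-sided model~\cite{bim}, the demands are fixed and the
suppliers must meet them. In each model the {\em egalitarian mechanism} selects
efficient transfers that are as equal as the network permits. An agent has two ways
of influencing the result: she can misstate her peak, and she can close a link that
she is able to use.

The main theorem of Chandramouli and Sethuraman~\cite{cs11} deals with the first of
these. In both models, no coalition can misreport its peaks so that one member gains
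and none loses. This was later extended to publicly known link capacities and to
other rules~\cite{cs13,fs}, and Moulin~\cite{moulin} proved it for a leximin rule on
an arbitrary closed convex set of allocations. In all of these results the feasible
set is fixed. A coalition that closes links changes the feasible set, and an example
in~\cite{cs11} shows that a supplier and a demander can profit by doing so.

Our main result, Theorem~\ref{th:main}, covers coalitions that misreport peaks and
link capacities at once. It requires that no member be assigned flow that she cannot
carry, which is automatic if capacities can only be understated. It says that a
deviation that hurts no member changes nobody's transfer, unless capacity is withheld
by a member who is not rationed. Here a member is rationed if truthful reports leave
her below her peak and she does not end at a positive lower bound. The theorem holds in
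a class of networks that contains both models of Bochet et al.\ and also allows odd
cycles, transit nodes and conversion rates. When nobody misreports a link, it gives
the main theorem of~\cite{cs11}. In the two-sided model it implies that the
egalitarian mechanism is {\em weakly} group strategyproof in peaks and links jointly:
no coalition, even one drawn from both sides, can make all its members strictly better
off.

We then determine how much the remaining manipulations can achieve. When all
conversion rates are one, the total gain is at most the flow displaced by the members
who are not rationed, however large the other misreports are
(Theorem~\ref{th:bound}). In the two-sided model with at least four suppliers and three
demanders, no Pareto optimal and strategyproof mechanism has a better constant: each
admits a manipulation by two suppliers that attains the bound
(Theorem~\ref{th:imposs}). In particular, all such mechanisms are bossy with respect to
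links, which answers for this class a question raised in~\cite{cs11}. It also follows
that Theorems~4 and~5 of~\cite{cs11}, which assert link group strategyproofness for
coalitions on one side, are false as stated. We give a five-agent counterexample and a
corrected statement (Theorem~\ref{th:side}). The theorems of~\cite{cs11} on peaks are
not affected.

Several earlier results are close to ours. With a single demander, the one-sided
mechanism is the uniform rule of Sprumont~\cite{sprumont}. With all peaks equal to
one, Bogomolnaia and Moulin~\cite{bm} prove link group strategyproofness for each side
separately. Ortega~\cite{ortega} treats multi-unit assignment, and Li, Plaxton and
Sinha~\cite{lps} treat private link capacities when agents have no peaks. For
indivisible goods and matroid rank valuations, weak group strategyproofness is
proved by Barman and Verma~\cite{bv} and by Suksompong and Teh~\cite{st}. In all these
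positive results the coalition lies on one side of the market. Some of them let an
agent discard goods that she falsely claimed to want; we do not, and
Section~\ref{s:concl} shows that for mixed coalitions we could not. From this
literature we take the idea of following a path between the truthful and the
manipulated allocation. Impossibility results for group strategyproofness with
indivisible goods appear in~\cite{bm,bef}; Theorem~\ref{th:imposs} concerns a divisible
good and assumes no fairness property. Finally, Theorem~2 of~\cite{cs20} asserts weak
link group strategyproofness, with known peaks, for an egalitarian lottery over integral
exchanges in a general graph. We do not use it. In our sense of the term it fails on a
triangle with unit peaks, where two agents raise their matching probabilities from
$2/3$ to $1$ by closing their links to the third.

\section{Models and Notation}
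\label{s:model}

A {\em network} has a finite set $N$ of agents, a finite set $J$ of junctions, and a
finite set $E$ of links. Agents and junctions are called nodes. Each link has one or two
nodes as its ends, and parallel links are allowed. If $v$ is an end of $e$, there is a
{\em rate} $A_{ve}\neq0$, which is positive when $v$ is an agent; otherwise
$A_{ve}=0$. The network has {\em unit rates} if all entries of the matrix $A$ lie in
$\{0,1,-1\}$. Each junction $j$ has a requirement $d_j\in\mathbb R$, each agent $i$ has
bounds $0\le\ell_i\le u_i\le\infty$, and each link has a capacity
$\bar c_e\in[0,\infty]$. These data are public.

Agent $i$ privately knows a capacity $c_{ie}\in[0,\infty]$ for each of her links. She
also privately knows her preference over her transfer, which is single-peaked with a
finite peak $p_i\in[\ell_i,u_i]$: of two amounts on the same side of $p_i$, she strictly
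prefers the closer one. Let $c_e$ be the minimum of $\bar c_e$ and the private capacities
at the ends of $e$. A flow $\varphi\in\mathbb R^E$ is {\em feasible} if
\[
0\le\varphi\le c,\qquad (A\varphi)_j=d_j\quad(j\in J),\qquad
\ell_i\le(A\varphi)_i\le u_i\quad(i\in N).
\]
It gives agent $i$ the {\em transfer} $x_i=(A\varphi)_i$. The transfer vectors of feasible
flows form a polyhedron $X(c)\subseteq\mathbb R^N_+$. We consider only problems $(p,c)$,
true or reported, for which $X(c)$ is nonempty. A network is {\em voluntary} if $d=0$
and $\ell=0$, in which case the zero flow is always feasible.

The {\em two-sided model} is the voluntary network with unit rates, no junctions and
$u=\infty$, in which each link joins a supplier to a demander. In the {\em one-sided
model} the demanders are junctions, $d_j$ is the demand of $j$, all rates are $1$, and
the suppliers may have bounds. In~\cite{bim,bims,cs11} a link is either closed or open,
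so that $c_{ie}\in\{0,\infty\}$; we allow any capacities. Voluntary networks also include
divisible exchange on a non-bipartite graph~\cite{cs20}. They include directed networks
with several sources and sinks~\cite{megiddo} as well, provided no arc enters a source
or leaves a sink. There the transit nodes are junctions, with positive rates on entering
arcs and negative rates on leaving arcs, and rates other than $\pm1$ describe gains or
losses along an arc.

A {\em mechanism} assigns a feasible flow to each profile of reports. In a {\em
deviation}, the members of a nonempty coalition $C\subseteq N$ report arbitrary
preferences and capacities, and the other agents are truthful. We write $(p,c)$,
$\varphi$, $x$ for the true problem, its flow and its transfers, and use primes for the
reported problem. The deviation is {\em acceptable} if every member $i$ weakly prefers
$x_i'$ to $x_i$, and
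\begin{equation}\label{eq:usable}
\varphi'_e\le c_{ie}\quad\text{for every member $i$ and every link $e$ at $i$.}
\end{equation}
Thus a member may overstate a capacity, but she will not accept flow that she cannot
carry. If links can only be closed, condition~(\ref{eq:usable}) always holds. An
acceptable deviation is {\em profitable} if some member strictly gains. A mechanism is
{\em group strategyproof} if it has no profitable deviation, and {\em strategyproof} if it
has none with $|C|=1$. It is {\em weakly group strategyproof} if it has no acceptable
deviation in which every member strictly gains.

A member $i$ {\em withholds} if $c'_{ie}<c_{ie}$ for some $e$. She is {\em rationed} if
$x_i<p_i$ and, in case $\ell_i>0$, also $x_i'>\ell_i$. Let $E^*$ be the set of links that
have no rationed member as an end. The {\em displaced flow} of the deviation is
\begin{equation}\label{eq:beta}
\beta=\sum_{e\in E^*}\max\{\varphi_e-c'_e,\,0\}.
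\end{equation}
Since $\varphi_e\le c_e$, a link contributes to $\beta$ only if a member who is not
rationed understates its capacity. In particular, $\beta=0$ if every member who withholds
is rationed.

\section{The General Model}

\subsection{Egalitarian Mechanism}

We give one definition for all networks. The mechanism first raises the peaks, as little
and as evenly as possible, until some feasible transfers lie below them. It then equalizes
the transfers below these ceilings. Formally, let
\[
Q=\{q\in\mathbb R^N: q\ge p\text{ and }q\ge x\text{ for some }x\in X(c)\}.
\]
Let $q$ be the point of $Q$ whose coordinates, sorted in decreasing order, are
lexicographically smallest. The {\em egalitarian transfers} are the leximin point $x$ of
$\{x\in X(c):x\le q\}$, that is, the point whose coordinates, sorted in increasing order,
are lexicographically largest. Both optima exist, because $Q$ is closed and bounded below
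and the second set is compact. Both are unique, because the sets are convex and the
midpoint of two distinct optima would be strictly better. The mechanism outputs a feasible
flow with transfers $x$; our results hold however this flow is chosen.

Write $\vee$ for the coordinatewise maximum. As $x\vee p\in Q$ and $x\vee p\le q$, we have
$q=x\vee p$. In a voluntary network $q=p$, so no agent exceeds her reported peak.

Call $z\in\mathbb R^N$ a {\em feasible direction} at $x$ if $x+tz\in X(c)$ for all small
$t>0$. Agent $i$ {\em moves} if $z_i\ne0$. Her move is {\em inward} if $z_i(p_i-x_i)>0$,
and {\em outward} otherwise. Its {\em urgency} is
\[
\mu_i=\begin{cases}
1+x_i&\text{if }x_i+tz_i>p_i\text{ for all small }t>0,\\
-x_i&\text{if }x_i+tz_i<p_i\text{ for all small }t>0.
\end{cases}
\]
The following lemma is all that our proofs use about the mechanism.

\begin{lemma}\label{lem:local}
Let $z$ be a feasible direction at the egalitarian transfers $x$.
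\begin{itemize}
\item[(a)] If no agent moves outward, then $z=0$.
\item[(b)] If exactly two agents move, $i$ inward and $k$ outward, then $\mu_i\le\mu_k$.
\end{itemize}
\end{lemma}

\pf Take $t>0$ small, and put $q^t=(x+tz)\vee p\in Q$.

(a) Here $q^t\le q$, so $q^t=q$, and no agent above her peak moves. Hence $z\ge0$ and
$x+tz\le q$. The choice of $x$ gives $z=0$.

(b) Suppose $\mu_i>\mu_k$. If $x_i>p_i$, then $k$ either moves down from $x_k\le p_k$, or
moves up with $p_k\le x_k<x_i$. So $q^t$ is obtained from $q$ by lowering the coordinate
$q_i=x_i$ and possibly raising a strictly smaller coordinate slightly. This contradicts the
choice of $q$. If $x_i<p_i$, then $\mu_k<-x_i\le0$, so $k$ moves down from $x_k>x_i$. Then
$x+tz\le q$, and $x+tz$ is better than $x$ in the leximin order, again a contradiction.
\qed

Part~(a) shows that $x$ is Pareto optimal: if every agent weakly prefers $y\in X(c)$, then
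nobody moves outward in the direction $y-x$.

\begin{lemma}\label{lem:same}
In the two-sided and one-sided models with open or closed links, $x$ is the egalitarian
allocation $x^*$ of Bochet et al.
\end{lemma}

\pf In the two-sided model, $x^*$ is the Lorenz dominant element of the set of Pareto
optimal allocations in which no agent exceeds her peak~\cite{bims}. This set contains $x$.
So $x^*$ is at least as good as $x$ in the leximin order, and $x^*=x$.

For the one-sided model we use two facts from~\cite{bim}. The suppliers can be partitioned
into $M_-$ and $M_+$ so that every Pareto optimal allocation is at most $p$ on $M_-$ and at
least $p$ on $M_+$. Moreover, $x^*$ is the Lorenz dominant Pareto optimal allocation. All
allocations have the same sum, so $\|x^*\|_2\le\|x\|_2$. If $x^*\ne x$, it follows that
$\sum_ix_i(x_i^*-x_i)<0$. Decompose the difference of the two flows into cycles and paths
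between suppliers. Some path then joins suppliers $i$ and $k$ with
\[
x_i<x_i^*,\qquad x_k>x_k^*,\qquad x_i<x_k .
\]
Along this path we can raise $i$ and lower $k$ at $x$, and do the reverse at $x^*$. If
$i\in M_-$ and $k\in M_+$, this contradicts Lemma~\ref{lem:local}(a). If both lie in $M_-$
or both in $M_+$, it contradicts Lemma~\ref{lem:local}(b). If $i\in M_+$ and $k\in M_-$, the
reverse change is a Pareto improvement on $x^*$.
\qed

\subsection{Exchanges}

In a general network we need a substitute for the decomposition into paths and cycles. A
vector $y$ {\em conforms} to $y'$ if $y_ky_k'>0$ whenever $y_k\ne0$. A nonzero vector of a
subspace of $\mathbb R^n$ is {\em elementary} if its support is minimal among the nonzero
vectors of that subspace. Every vector of the subspace is a sum of elementary vectors that
conform to it (Rockafellar~\cite{rock}). The next lemma is the familiar consequence for
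networks with gains; we include a proof.

\begin{lemma}\label{lem:exchange}
Let $M$ be a matrix with rows indexed by nodes, columns indexed by $E$, and one or two
nonzero entries in each column. Every $\delta\in\mathbb R^E$ is a sum of vectors $\eta$,
called {\em exchanges}, with the following properties.
\begin{itemize}
\item[(a)] $\eta$ conforms to $\delta$, and $M\eta$ conforms to $M\delta$.
\item[(b)] $M\eta$ is nonzero at no more than two nodes, the {\em terminals} of $\eta$.
\item[(c)] Suppose all entries of $M$ lie in $\{0,1,-1\}$. Then $\|M\eta\|_1\le2|\eta_e|$
whenever $\eta_e\ne0$, and if $\eta$ has two terminals, $M\eta$ has the same absolute value
at both.
\end{itemize}
\end{lemma}

\pf Write $(\delta,M\delta)$ as a sum of conforming elementary vectors of the subspace
$\{(\eta,M\eta):\eta\in\mathbb R^E\}$. This gives (a). Fix one summand. Let $F$ be the support
of $\eta$, let $V$ be the set of ends of links in $F$, and let $Z\subseteq V$ be the set of
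terminals. The graph $(V,F)$ is connected, since otherwise restricting $\eta$ to a component
would give a smaller support. Hence $|F|\ge|V|-1$. The vectors of the subspace supported
within $F\cup Z$ form a line, by minimality. They are the solutions of $|V|$ homogeneous
equations in $|F|+|Z|$ unknowns. Therefore $|F|+|Z|\le|V|+1$, which gives (b).

For (c), note that a node of $V\setminus Z$ meets at least two links of $F$, and if it meets
exactly two, then $|\eta|$ is the same on both. If $|Z|=2$, then $F$ is a tree whose leaves
are terminals. So it is a path between them, and all nonzero entries of $\eta$ and $M\eta$
have the same absolute value. If $Z=\{v\}$, then $F$ is a tree together with one more link,
and only $v$ can have degree one. So $F$ consists of a path, possibly of length zero, from
$v$ to a node $w$, together with either a one-ended link at $w$ or a cycle that meets the
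path only at $w$. Put $m=|(M\eta)_v|>0$. On the path and on the one-ended link, $|\eta_e|=m$.
On the cycle, $|\eta_e|$ is a constant $g$. The two links of the cycle at $w$ contribute $0$
or $\pm2g$ there, and this contribution must have absolute value $m$. Thus $g=m/2$. If $Z$ is
empty there is nothing to prove.
\qed

\subsection{Group Strategyproofness}

Fix an acceptable deviation under the egalitarian mechanism, and let
$\delta=\varphi'-\varphi$. By~(\ref{eq:usable}) and the truthfulness of the other agents,
$\varphi'\le c$. So the true capacities allow us to move from $\varphi$ toward $\varphi'$. The
reported capacities may prevent the opposite move, but only on the set
\[
B=\{e\in E:\varphi_e'=c_e'<\varphi_e\}
\]
of {\em blocked} links. We handle these links by detaching them from the rationed members
before decomposing $\delta$.

For each $e\in B\setminus E^*$, choose a rationed member $i$ who is an end of $e$. Create a new
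node, called a {\em stub} of $i$, and move the entry $A_{ie}$ from the row of $i$ to the row of
this stub. The resulting matrix $\hA$ still has one or two nonzero entries in each column. Let
$T_i$ be the set of stubs of $i$, and put $\xi=\hA\delta$. Then $\xi$ is zero at junctions and
negative at stubs, and
\begin{equation}\label{eq:split}
x_i'-x_i=\xi_i+\sum_{s\in T_i}\xi_s\qquad(i\in N).
\end{equation}
Define
\[
W=\{i\in N:\xi_i(p_i-x_i)>0\},\qquad L=\{i\in N\setminus W:\xi_i\ne0\}.
\]
We record three facts about these sets.
\begin{itemize}
\item An agent $i$ with a stub is a rationed member. As she is not worse off, $x_i'\ge x_i$. By
(\ref{eq:split}), $\xi_i>0$, so $i\in W$.
\item An agent $m\in L$ therefore has no stub, and either $x_m'<x_m\le p_m$ or
$p_m\le x_m<x_m'$. She is strictly worse off, so she is not a member, and $p_m'=p_m$.
\item An agent $i$ outside $W\cup L$ has $x_i'=x_i$.
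\end{itemize}
Decompose $\delta$ into exchanges by applying Lemma~\ref{lem:exchange} to $\hA$. Every terminal
is an agent of $W$, an agent of $L$, or a stub. An exchange is nonzero on a link of
$B\setminus E^*$ exactly when the stub of that link is one of its terminals.

\begin{lemma}\label{lem:key}
This decomposition has the following properties.
\begin{itemize}
\item[(a)] Let $\gamma$ be a sum of some of the exchanges. If $(A\gamma)_i(p_i-x_i)>0$ for every
agent $i$ with $(A\gamma)_i\ne0$, then $A\gamma=0$.
\item[(b)] An exchange that vanishes on $B$ has no terminal.
\end{itemize}
\end{lemma}

\pf (a) For $0\le t\le1$, the flow $\varphi+t\gamma$ lies coordinatewise between $\varphi$ and
$\varphi'$, and hence between $0$ and $c$. It meets the requirements of the junctions, since no
junction is a terminal. For small $t$ it respects the agents' bounds, since agents move only
toward their peaks. Now apply Lemma~\ref{lem:local}(a).

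(b) Let $\eta$ vanish on $B$. Then no stub is a terminal, and $A\eta$ agrees with $\hA\eta$ on
$N\cup J$. Let $z$ be its restriction to $N$, and suppose $z\ne0$.

We first check that, for small $t>0$, the flow $\varphi+t\eta$ is feasible in the true problem
and $\varphi'-t\eta$ is feasible in the reported one. Both lie between $\varphi$ and $\varphi'$,
so both lie between $0$ and $c$. Both meet the requirements of the junctions. The second exceeds
$\varphi'$ only on links $e\notin B$ with $\varphi_e>\varphi_e'$, and on these links
$\varphi_e'<c_e'$. It remains to check the bounds of an agent $i$ with $z_i\ne0$. If she has no
stub, $z_i$ has the sign of $x_i'-x_i$, so both new transfers lie between $x_i$ and $x_i'$. If she
has a stub, she is rationed and $z_i>0$. Then $x_i+tz_i<p_i\le u_i$. Also $x_i'-tz_i\ge\ell_i$,
either because $x_i'>\ell_i$, or because $\ell_i=0$ and $\varphi'-t\eta\ge0$. Thus $z$ is a
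feasible direction at $x$ in $(p,c)$, and $-z$ is a feasible direction at $x'$ in $(p',c')$.

Under $z$, terminals in $W$ move inward and terminals in $L$ move outward. Under $-z$, in the
reported problem, terminals in $L$ move inward. By Lemma~\ref{lem:local}(a), applied to each
problem, the terminals can lie neither all in $W$ nor all in $L$. So they are an agent $i\in W$
and an agent $m\in L$. By the same lemma, $i$ moves outward under $-z$ in the reported problem.

Let $\mu_i,\mu_m$ be the urgencies for $z$ in the true problem, and $\mu_i',\mu_m'$ those for $-z$
in the reported problem. Lemma~\ref{lem:local}(b) gives $\mu_i\le\mu_m$ and $\mu_m'\le\mu_i'$.
Since $p_m'=p_m$, and either $x_m'<x_m\le p_m$ or $p_m\le x_m<x_m'$, we have $\mu_m<\mu_m'$.

Finally we compare the two urgencies of $i$. If $z_i>0$, then $x_i<p_i$ and $x_i'\ge x_i$. Her
move under $-z$ is downward and outward, so it takes place below her reported peak, and
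$\mu_i'=-x_i'\le-x_i=\mu_i$. If $z_i<0$, then $x_i>p_i$, she has no stub, and $x_i'<x_i$. Her move
under $-z$ is upward and outward, so $\mu_i'=1+x_i'<1+x_i=\mu_i$. In either case
\[
\mu_i\le\mu_m<\mu_m'\le\mu_i'\le\mu_i,
\]
which is impossible.
\qed

We can now prove the main result.

\begin{theorem}\label{th:main}
In any network, consider an acceptable deviation under the egalitarian mechanism. If every member
who withholds is rationed, or more generally if $\beta=0$, then $x_i'=x_i$ for every agent $i$.
\end{theorem}

\pf As $\beta=0$, no blocked link lies in $E^*$. By Lemma~\ref{lem:key}(b), every exchange that has
a terminal then has a stub among its terminals.

Let $\gamma$ be the sum of the exchanges that have a terminal in $W$. The other terminal of each of
them is a stub. All stubs belong to agents of $W$, so $A\gamma$ vanishes outside $W$. For $i\in W$ we
have $(\hA\gamma)_i=\xi_i$, and (\ref{eq:split}) gives
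\begin{equation}\label{eq:gamma}
(A\gamma)_i=(x_i'-x_i)+\sum_{s\in T_i}\bigl((\hA\gamma)_s-\xi_s\bigr).
\end{equation}
Each term of the sum is nonnegative, because $\xi_s\le(\hA\gamma)_s\le0$ by conformity. If $i$ has a
stub, then also $x_i'\ge x_i$, so $(A\gamma)_i\ge0$, while $x_i<p_i$. If $i$ has no stub, then
$(A\gamma)_i=\xi_i$, which has the sign of $p_i-x_i$. Lemma~\ref{lem:key}(a) therefore gives
$A\gamma=0$.

It follows that every term on the right of (\ref{eq:gamma}) is zero. So $x_i'=x_i$ for $i\in W$, and
$(\hA\gamma)_s=\xi_s$ for every stub $s$. By conformity, the exchanges not included in $\gamma$ have
no stub as a terminal, and hence no terminal at all. Those included in $\gamma$ have no terminal in
$L$. Thus $L$ is empty, and $x'=x$.
\qed

\begin{corollary}\label{cor:gsp}
The egalitarian mechanism has the following properties.
\begin{itemize}
\item[(a)] In every network, no deviation in which only preferences are misreported is profitable.
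\item[(b)] In every network, including the one-sided model, an acceptable deviation in which all
members strictly gain has a member $i$ who withholds and for whom $x_i>p_i$.
\item[(c)] In every voluntary network, including the two-sided model, the mechanism is weakly group
strategyproof with respect to peaks and capacities jointly.
\end{itemize}
\end{corollary}

\pf In (a), nobody withholds. For (b), a member who strictly gains has $x_i\ne p_i$. If $x_i<p_i$, then
$x_i'>x_i\ge\ell_i$, so she is rationed. By Theorem~\ref{th:main}, some member who withholds is not
rationed, and she must have $x_i>p_i$. Part (c) follows, because $x\le p$ in a voluntary network.
\qed

By Lemma~\ref{lem:same}, part (a) contains Theorems~2 and~3 of~\cite{cs11}. The exception in part (b)
cannot be avoided by any mechanism. If two suppliers with peak zero and no bounds must meet one unit of
demand, one of them sends a positive amount, and she reaches her peak by closing her link.

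With unit rates, the same decomposition controls every acceptable deviation.

\begin{theorem}\label{th:bound}
In a network with unit rates, consider an acceptable deviation under the egalitarian mechanism. Let $G$
be the set of agents, members or not, who strictly gain. Then
\[
\sum_{i\in G}|x_i'-x_i|\le\beta\qquad\text{and}\qquad\sum_{i\in N}|x_i'-x_i|\le2\beta .
\]
\end{theorem}

\pf For an exchange $\eta$, let $w(\eta)$, $l(\eta)$ and $s(\eta)$ be the sums of the absolute values of
$\hA\eta$ over $W$, over $L$ and over the stubs. An agent with a stub has $\xi_i>0$ and $x_i'\ge x_i$. So
(\ref{eq:split}) gives $|x_i'-x_i|=|\xi_i|-\sum_{s\in T_i}|\xi_s|$ for every agent. Using $G\subseteq W$
and conformity, we obtain
\begin{equation}\label{eq:count}
\begin{split}
\sum_{i\in G}|x_i'-x_i|&\le\sum_\eta\bigl(w(\eta)-s(\eta)\bigr),\\
\sum_{i\in N}|x_i'-x_i|&=\sum_\eta\bigl(w(\eta)+l(\eta)-s(\eta)\bigr).
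\end{split}
\end{equation}
If $\eta$ has no terminal, or has a stub as a terminal, it contributes at most zero to each sum, by
Lemma~\ref{lem:exchange}(c).

Consider any other exchange $\eta$. It vanishes on $B\setminus E^*$, so Lemma~\ref{lem:key}(b) gives a link
$e\in B\cap E^*$ with $\eta_e\ne0$. By Lemma~\ref{lem:exchange}(c), $w(\eta)+l(\eta)\le2|\eta_e|$. By
Lemma~\ref{lem:key}(a), its terminals do not all lie in $W$. So either $w(\eta)=0$ or $w(\eta)=l(\eta)$, and
in both cases $w(\eta)\le|\eta_e|$. The two bounds now follow from (\ref{eq:count}) and
\[
\sum_\eta\sum_{e\in B\cap E^*}|\eta_e|=\sum_{e\in B\cap E^*}|\delta_e|
=\sum_{e\in B\cap E^*}(\varphi_e-c_e')\le\beta .
\]
\qed

In voluntary networks, Theorems~\ref{th:main} and~\ref{th:bound} also hold for any rule that maximizes
$\sum_iU_i(x_i)$ over $\{x\in X(c):x\le p\}$, where each $U_i$ is a fixed increasing, strictly concave
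function on $\mathbb R_+$ with a finite derivative $g_i$. For peak manipulations of separable rules in
bipartite networks, see~\cite{fs}. Such a rule satisfies Lemma~\ref{lem:local}(a). We used
Lemma~\ref{lem:local}(b) only to exclude an exchange with terminals $i\in W$ and $m\in L$ in
Lemma~\ref{lem:key}(b). For that exchange we now have $z_i>0>z_m$, $x_i'\ge x_i$ and $x_m'<x_m$. Optimality
in the two problems and concavity give the contradiction
\[
z_ig_i(x_i)\le|z_m|g_m(x_m)<|z_m|g_m(x_m')\le z_ig_i(x_i')\le z_ig_i(x_i).
\]

\section{The Two-sided Model}

\subsection{Coalitions on One Side}

In the two-sided model, Theorem~\ref{th:main} leaves only one kind of profitable deviation: a member who is
already at her peak withholds for the benefit of others. This can happen within one side of the market.

Take suppliers $1,2,3$ with peaks $1,3,3$, and demanders $a,b$ with peak $3$ each. The open links are $1a$,
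$1b$, $2a$ and $3b$. The egalitarian mechanism gives both demanders their peaks and gives the suppliers
$(1,\frac52,\frac52)$. If supplier $1$ closes her link to $a$, the suppliers get $(1,3,2)$. Supplier $1$
remains at her peak and supplier $2$ reaches hers, so the coalition $\{1,2\}$ has a profitable deviation.
This contradicts Theorems~4 and~5 of~\cite{cs11}, where, as here, a manipulating coalition may contain
indifferent members. The closed link carried $\beta=\frac12$, so both bounds of Theorem~\ref{th:bound} are
attained.

In this example, the peak of the supplier who withholds is below the transfer that her partner already had.
The next theorem shows that this is necessary. By symmetry, it also holds for demanders.

\begin{theorem}\label{th:side}
In the two-sided model, consider an acceptable deviation by a coalition of suppliers under the egalitarian
mechanism. If a supplier $i$ strictly gains, then some member $k$ withholds and satisfies $x_k=p_k<x_i$. In
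particular, a coalition of suppliers with equal true peaks has no profitable deviation.
\end{theorem}

\pf We have $x\le p$ and $x'\le p'$. So in either problem, Lemma~\ref{lem:local}(b) says the following.
\begin{itemize}
\item[$(*)$] If an agent below her peak can be raised while one other agent is lowered and the rest are
unchanged, then the transfer of the second is at most that of the first.
\end{itemize}

Direct each link from its supplier to its demander if $\delta_e>0$, and in the opposite direction if
$\delta_e<0$. Then $|\delta|$ is a flow whose net outflow is $x_v'-x_v$ at a supplier $v$ and $x_v-x_v'$ at a
demander $v$. As $i$ strictly gains, $x_i<p_i$ and $x_i<x_i'$. Hence there is a simple directed path from $i$
to a node $m$ with negative net outflow. Starting from $\varphi$, a small amount can be pushed forward along
any subpath within the true capacities. Starting from $\varphi'$, a small amount can be pushed backward within
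the reported capacities along any subpath that has no blocked link.

If $m$ were a demander, she would be truthful, with $x_m<x_m'\le p_m$. Pushing along the whole path would then
contradict Lemma~\ref{lem:local}(a). So $m$ is a supplier with $x_m'<x_m\le p_m$, and she is not a member.
Pushing along the whole path gives $x_m\le x_i$, by $(*)$.

A blocked link of the path is directed into a supplier. Since the demanders are truthful, that supplier is a
member who withholds. Let $k$ be the supplier entered by the last blocked link, or let $k=i$ if there is none.
Then $k\ne m$. Pushing backward along the subpath from $k$ to $m$ raises $m$ and lowers $k$ in the reported
problem. By $(*)$,
\[
x_k'\le x_m'<x_m\le x_i<x_i' .
\]
Thus $k\ne i$, so $k$ is a member who withholds, and $x_k\le x_k'<x_m$. If $x_k<p_k$, pushing forward along the
same subpath in the true problem would give $x_m\le x_k$. Therefore $p_k=x_k<x_i$. The last assertion follows
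from $p_k<x_i<p_i$.
\qed

\subsection{Other Mechanisms}

We now show that changing the mechanism does not remove these manipulations. In the next theorem a mechanism may
depend on the entire reported preferences and may assign more than an agent's peak. It is Pareto optimal if its
transfers are always Pareto optimal for the reported preferences and links.

\begin{theorem}\label{th:imposs}
Consider the two-sided model with at least four suppliers and three demanders, in which each supplier--demander
link may be open or closed. Every Pareto optimal and strategyproof mechanism has a profitable deviation by two
suppliers of the following form. One of them is at her peak, closes one link, and remains at her peak. The other
is truthful, and her transfer rises by $\beta>0$. Moreover, $\sum_{v\in N}|x_v'-x_v|=2\beta$.
\end{theorem}

\pf Any additional agents close all their links, so we may assume that there are four suppliers and three
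demanders. Fix a preference with peak $7$, and call a supplier {\em eager} if she has this preference. Call a
profile {\em standard} if every demander has peak $1$, strictly prefers $0$ to $2$, keeps her links open, and is
linked to an eager supplier.

We first show that at a standard profile every demander $j$ gets $1$. She can obtain $0$ by closing her links, so
she weakly prefers $x_j$ to $0$, and $x_j<2$. The total flow is thus below $6$, and every eager supplier is below
her peak. If $x_j<1$, more flow between $j$ and an eager supplier would benefit both, so $x_j\ge1$. Suppose
$x_j>1$, and let $j$ report a preference with peak $1$ that ranks $0$ strictly above $x_j$. The new profile is
standard. Her new transfer is therefore at least $1$, and is at least as good as $0$ under the new preference. So
it lies in $[1,x_j)$, which contradicts strategyproofness.

Now fix the demanders' preferences as in a standard profile. For each of the $36$ maps $\pi$ from the suppliers
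onto the demanders, consider the standard profile in which every supplier $i$ is eager and opens only her link to
$\pi(i)$. Exactly two suppliers share a demander, and at least one of them has a positive transfer. So there are
at least $36$ pairs $(\pi,i)$ in which $i$ shares a demander and has a positive transfer. In each such pair, $\pi$
matches the three other suppliers one-to-one with the demanders. There are only $4\cdot3!=24$ ways to choose $i$
and this matching, so two of the pairs have the same $i$ and the same matching.

Fix this supplier $i$, and keep the other three suppliers eager and linked according to this matching. Whatever $i$
reports, the profile is standard. There are distinct demanders $a$ and $b$ such that $i$, when eager, gets
$\alpha_a>0$ if linked only to $a$, and $\alpha_b>0$ if linked only to $b$. Put
$\varepsilon=\min\{\alpha_a,\alpha_b\}$.

Suppose $i$ is linked only to $a$ and has peak $\varepsilon$. She gets at most $\varepsilon$, since otherwise shifting
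some of her flow to the eager supplier at $a$ would be a Pareto improvement. By strategyproofness, she therefore gets
the same amount $t\le\varepsilon$ for all preferences with this peak. If $t<\varepsilon$, one of these preferences ranks
$\alpha_a\ge\varepsilon$ strictly above $t$, and with that preference she would gain by claiming to be eager. Hence
$t=\varepsilon$. The same holds if she is linked only to $b$.

Finally, let $i$ have peak $\varepsilon$ and be linked to both $a$ and $b$. She can secure her peak by closing a link, so
she gets $\varepsilon$. One of her links, say the one to $a$, carries a flow $\theta>0$. The eager suppliers at $a$ and $b$
then get $1-\theta$ and $1-\varepsilon+\theta$. If $i$ closes her link to $a$, she still gets $\varepsilon$, these two
suppliers get $1$ and $1-\varepsilon$, and no other transfer changes. For the coalition formed by $i$ and the eager supplier
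at $a$, definition~(\ref{eq:beta}) gives $\beta=\theta$, as required.
\qed

\section{Conclusions}
\label{s:concl}

A profitable deviation from the egalitarian mechanism needs a member who withholds capacity without being rationed. With
unit rates, the gain is at most the flow that such members displace. In the two-sided model, neither constant in
Theorem~\ref{th:bound} can be lowered for any Pareto optimal and strategyproof mechanism.

Two assumptions of the model cannot be dropped. The first is that links have at most two ends. Take four agents with peak
$1$ and three links with unit rates and ends $\{1,2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$. The egalitarian transfers are
$(\frac23,\frac23,\frac23,1)$. Agents $1$ and $2$ are rationed, yet both reach their peaks by closing the links that they
share with agent $3$.

The second is condition~(\ref{eq:usable}). Take suppliers $1,2,3$ and demanders $a,b,c$, all with peak $1$, and open links
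$1c$, $2c$, $3a$ and $3b$. Let the link $1b$ be closed only at $1$, and the link $2a$ only at $a$. Under truthful reports,
agents $1$ and $a$ each get $\frac12$. If they declare these two links open and report peak $2$, the mechanism sends one unit
on each of $1b$, $1c$, $2a$ and $3a$. If they could discard the flow on the false links at no cost, both would be left at
their true peaks. A footnote in~\cite{cs11} attributes to~\cite{bm} an example in which all members of a mixed coalition
strictly gain. We have not re-examined that example, but by Corollary~\ref{cor:gsp}(c) any such example must
violate~(\ref{eq:usable}).

Two questions remain open. Which Pareto optimal mechanisms for the two-sided model are weakly group strategyproof in peaks
and links jointly? And can one decide in polynomial time whether a given coalition has a profitable deviation at a given
profile, when each link must be reported as either open or closed?

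\end{document}
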